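# Posterior Convergence under Exact Cumulant Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the empirical distribution is known only to lie in a closed body that misses the support of the prior, the posterior concentrates at the minimum relative entropy solution, provided that solution is unique. This paper asks whether the same holds for an exact nonlinear report, such as the value of a sample variance. We consider data on a finite, nondegenerate set of integer vectors, and reports consisting of rational linear equations, each among sample cumulants of a single order. We determine the sequences of attainable sample sizes along which the conclusion holds for all priors with a unique solution. The condition is on the prime factors of the sample size. For a variance, the largest square dividing the sample size must tend to infinity. For covariances given along the edges of a graph, the alternative to a large square factor is to have as many large prime factors as the chromatic number of the graph. Every report in the class obeys the principle for almost all attainable sample sizes or for almost none. We show, moreover, that the principle is always restored when the sample size is unknown and uniformly distributed over a window of growing length.

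## 1. Introduction

Bayes' rule can be applied to a summary of a sample as well as to the sample itself. Ben-Tal, Brown and Smith [1] studied the summary that places the empirical distribution of $n$ trials in a set $\Lambda$ disjoint from the support $\Omega$ of the prior. Under uniqueness assumptions, they showed that the empirical distribution and the posterior concentrate at the pair in $\Lambda\times\Omega$ of least relative entropy.

Their motivation includes equality constraints, moment constraints, and an unknown number of trials. Their theorems, however, take $\Lambda$ to be the closure of its interior and condition on a known $n$. It is natural to ask what happens when a summary such as the variance is reported exactly, and whether knowing $n$ then makes any difference in the long run.

It does make a difference. Suppose that $n$ throws of a die have empirical variance exactly 2, which is possible for every large $n$. Then
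$$n\sum X_j^2-\Big(\sum X_j\Big)^2=2n^2,$$
so $n$ divides $(\sum X_j)^2$. If $s^2$ is the largest square dividing $n$, the sample mean is therefore a multiple of $1/s$. For squarefree $n$, about 61 percent of all sample sizes, the mean must be an integer. The Bayesian updates on this additional fact, while relative entropy minimization over $\Lambda$ ignores it.

This paper describes the effect for all reports made up of rational linear equations, each among cumulants of one order, on a nondegenerate finite set of integer vectors. Theorem 1 gives a necessary and sufficient condition on the sample sizes for the two methods to agree, and identifies the limits when they disagree. Theorem 2 is a zero-one law over sample sizes. The corollaries make the condition explicit for central moments and covariances, where it can depend on a chromatic number or on a congruence such as $n\equiv1\pmod 4$. Theorem 3 shows that agreement returns when $n$ is spread uniformly over a window that grows, however slowly.

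Section 2 defines the reports. Section 3 reviews earlier work and states the results we use. Section 4 contains the theorems and their proofs, and section 5 concludes.

## 2. The Principle of Minimum Relative Entropy under Cumulant Constraints

Let $X$ take values in $\mathcal X=\{x_0,\dots,x_m\}\subset\mathbb Z^d$. Let $S$ be the set of strictly positive distributions on $\mathcal X$, and $\bar S$ its closure. For $q\in\bar S$ and $p\in S$ put
$$I(q,p)=\sum_{i=0}^m q_i\ln(q_i/p_i).$$
A set in either argument denotes an infimum over that set. Given $\Lambda$ and $\Omega$, the principle of minimum relative entropy selects the minimizer of $I$ on $\Lambda\times\Omega$.

Fix a finite set $A$ of multi-indices that contains the unit vectors and contains $\beta$ whenever $0\le\beta\le\alpha\in A$. Let $k=\max_{\alpha\in A}|\alpha|$. We assume throughout that $\mathcal X$ is *nondegenerate*: the monomials $x^\alpha$, $\alpha\in A$, are linearly independent on $\mathcal X$. This holds, for example, if $\mathcal X$ contains a product of $d$ sets of $k+1$ integers.

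Moments and cumulants are recorded in the graded ring
$$R=\mathbb Q[t_1,\dots,t_d]/(t^\alpha:\alpha\notin A)=\mathbb Q\oplus R_+,\qquad R_+=R_1\oplus\dots\oplus R_k .$$
Here $\exp$ and $\log$ are mutually inverse polynomial maps between $R_+$ and $1+R_+$. Put
$$M(q)=\sum_i q_i\exp(x_i\cdot t),\qquad \kappa(q)=\log M(q).$$
The coefficient of $t^\alpha/\alpha!$ in $\kappa(q)$ is the cumulant of $q$ with index $\alpha$. By nondegeneracy the linear map $M$ takes $\mathbb R^{m+1}$ onto $R\otimes\mathbb R$. Hence $\kappa:S\to R_+\otimes\mathbb R$ is an open map.

A *cumulant report* is given by a point $c\in R_+$ and a graded rational subspace $L=L_1\oplus\dots\oplus L_k$, with $L_j\subset R_j$ and $0\ne L\ne R_+$. Its information set is
$$\Lambda=\text{closure of }\{q\in S:\kappa(q)\in c+L_{\mathbb R}\},\tag{1}$$
which we assume to be nonempty. Examples are rational values for the central moments of orders $2,\dots,k$, and rational linear equations for the covariance matrix. The excluded case $L=0$ fixes all the moments and is a linear constraint.

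Since $\kappa$ is open, $\Lambda$ is nowhere dense in $\bar S$, and $\kappa(\Lambda\cap S)$ is a nonempty open subset of $c+L_{\mathbb R}$.

## 3. Asymptotic Properties of the Principle in Earlier Work

Concentration of a posterior at a relative entropy minimizer goes back to [2] for fully observed data, and [1] treats incomplete information. For a fixed sampling distribution, [3] and [4] prove conditional limit theorems under exact linear constraints, and [5] treats convex sets. In [6], thin constraint sets are replaced by shrinking enlargements. Nonlinear inequality constraints are studied in [7]. None of these results covers exact conditioning on the nonconvex thin sets (1).

Divisibility restrictions on individual samples are familiar. A uniform probability space of prime size has no nontrivial independent events [8], and the granularity of means of integer data is used to check published results [9]. The distribution of rational points with a given denominator is a classical subject for spheres [10]. We know of no earlier criterion that determines, for nonlinear reports, the sample sizes along which the principle is valid.

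We use the following standard results. The letter $\ell$ always denotes a prime.

**(A)** [11, Chapter 11] There are at most $(n+1)^{m+1}$ empirical distributions of $n$ trials. Under sampling from $p$, each such $q$ has probability between $(n+1)^{-m-1}e^{-nI(q,p)}$ and $e^{-nI(q,p)}$.

**(B)** (Ax–Kochen [12]) A first-order sentence about valued fields has the same truth value in $\mathbb Q_\ell$ and $\mathbb F_\ell((z))$ for all but finitely many $\ell$.

**(C)** (Lang–Weil [13]) A geometrically irreducible variety of dimension $r$ over $\mathbb F_\ell$ has $\ell^r+O(\ell^{r-1/2})$ rational points, and a variety of smaller dimension has $O(\ell^{r-1})$. The constants depend only on the degree and the ambient dimension.

**(D)** (Hua; see [14, Theorem 7.1]) If $\gcd(a_1,\dots,a_k,Q)=1$, the average over $u$ modulo $Q$ of $\exp\{2\pi i(a_1u+\dots+a_ku^k)/Q\}$ is $O_k(Q^{-1/(2k)})$.

**(E)** [15, Chapter VII] The sum of $1/\ell$ over the primes that split completely in a given number field diverges.

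The device used below, of intersecting the components of a variety and keeping those fixed by Frobenius, comes from the theory of equations over finite fields; see [16].

## 4. Convergence Properties of Bayesian Inference from Exact Cumulants

A distribution $P$ is drawn from the prior, and $V^n$ is the empirical distribution of $n$ independent trials from $P$. Let $\Lambda^n=\{q\in\Lambda:nq\in\mathbb Z^{m+1}\}$. Call $n$ *attainable* if $\Lambda^n\ne\emptyset$. Throughout, $\mathcal N$ is an infinite set of attainable sample sizes.

A prior is *regular* if it is absolutely continuous, its support $\Omega$ is a compact subset of $S\setminus\Lambda$, and $I$ has a unique minimizer $(\nu^*,p^*)$ on $\Lambda\times\Omega$. We say that *the principle holds along $\mathcal N$* if, for every regular prior, the law of $(V^n,P)$ given $V^n\in\Lambda$ converges to the point mass at $(\nu^*,p^*)$ as $n\to\infty$ in $\mathcal N$. Convergence of compact sets is in the Hausdorff metric.

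The first lemma is the usual argument from (A), applied to the limit of the sets $\Lambda^n$.

**Lemma 1:** *Suppose $\Lambda^n\to\Lambda'$ along $\mathcal N$. For every prior with compact support $\Omega\subset S$, the law of $(V^n,P)$ given $V^n\in\Lambda$ concentrates on the set of minimizers of $I$ on $\Lambda'\times\Omega$.*

*Proof.* Let $I'$ be the minimum and $\mathcal V$ an open neighborhood of the set of minimizers. The function $I$ is uniformly continuous on $\bar S\times\Omega$. Hence for some $\eta>0$ and all large $n$, we have $I\ge I'+3\eta$ on $(\Lambda^n\times\Omega)\setminus\mathcal V$. Also, some $q_n\in\Lambda^n$ satisfies $I(q_n,p)\le I'+\eta$ for all $p$ in a fixed set of positive prior probability. By (A), the complement of $\mathcal V$ has conditional probability $O(n^{2m+2}e^{-2n\eta})$. ∎

The next result shows that any part of $\Lambda$ missed by the sets $\Lambda^n$ is detected by some posterior.

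**Lemma 2:** *The principle holds along $\mathcal N$ if and only if $\Lambda^n\to\Lambda$ along $\mathcal N$. If it fails, there is a regular prior whose posterior, along a subsequence, gives vanishing mass to a neighborhood of $p^*$.*

*Proof.* Sufficiency follows from Lemma 1. For the converse, pass to a subsequence with $\Lambda^n\to\Lambda'\ne\Lambda$. Choose $\nu\in(\Lambda\cap S)\setminus\Lambda'$ and put $3\eta=I(\Lambda',\nu)>0$. Since $\Lambda$ is nowhere dense, there is a closed ball $B_2\subset S\setminus\Lambda$ with $I(\Lambda',B_2)<\eta$. Let $B_0\subset S$ be an open ball about $\nu$ on which
$$I(\Lambda,\cdot)<I(\Lambda,B_2)\quad\text{and}\quad I(\Lambda',\cdot)>2\eta .$$

Take $p'\in S\setminus\Lambda$ near $\nu$, and let $\nu^*$ minimize $I(\cdot,p')$ on $\Lambda$. Let $p^*$ be the distribution proportional to $(\sqrt{p'_i\nu_i^*})_i$. If $p'$ is near enough to $\nu$, both $\nu^*$ and $p^*$ lie in $B_0$. The identity
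$$I(q,p^*)=\tfrac12I(q,p')+\tfrac12I(q,\nu^*)+\text{constant}$$
shows that $\nu^*$ is the unique minimizer of $I(\cdot,p^*)$ on $\Lambda$.

By Danskin's theorem [17], uniqueness makes $I(\Lambda,\cdot)$ differentiable at $p^*$, with the same gradient as $I(\nu^*,\cdot)$. This gradient is nonzero along $S$ because $p^*\ne\nu^*$. So there is a small $m$-dimensional simplex $B_1\subset B_0$, with vertex $p^*$, on which $I(\Lambda,\cdot)$ has its unique minimum at $p^*$. That minimum is positive.

The uniform prior on $B_1\cup B_2$ is therefore regular, with minimizer $(\nu^*,p^*)$. But all minimizers on $\Lambda'\times(B_1\cup B_2)$ lie in $\Lambda'\times B_2$. By Lemma 1, the posterior mass of $B_1$ tends to zero. ∎

We now transfer the problem to a torus. Let $\mathcal M=M(\mathbb Z^{m+1})$, a lattice of full rank in $R$, and let $O$ be the integer span of the monomials $t^\alpha$. Choose a positive multiple $b$ of $k!$ such that
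$$bO\subset\mathcal M\subset b^{-1}O,\qquad bc\in O .$$
Define
$$\Gamma=L\cap b^3O,\qquad T=L_{\mathbb R}/\Gamma,\qquad Y_n=\{y\in L:n\exp(c+y)\in\mathcal M\}.$$
If $g\in\Gamma$, then $\exp(g)-1\in b^2O$, and hence $\exp(g)\mathcal M\subset\mathcal M$. Thus $Y_n$ is a union of cosets of $\Gamma$. Write $E_n=Y_n/\Gamma\subset T$, and give $T$ a translation invariant metric.

Clearly $\kappa(\Lambda^n)\subset c+Y_n$. The following lemma provides the converse in the limit.

**Lemma 3:** *Let $q\in\Lambda\cap S$. If $y_n\in Y_n$ and $y_n\to\kappa(q)-c$ along a sequence of sample sizes tending to infinity, then there are $q_n\in\Lambda^n$, for large $n$ in the sequence, with $q_n\to q$. Moreover, rational points are dense in $\Lambda$, so all multiples of some integer are attainable.*

*Proof.* Choose a linear right inverse $J$ of $M$ that maps $\mathcal M$ into $\mathbb Z^{m+1}$. Let $N'$ be $nq$ rounded down coordinatewise, and put
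$$N=N'+J\big(n\exp(c+y_n)-M(N')\big).$$
Then $N$ is an integer vector, $N=nq+o(n)$, and $M(N)=n\exp(c+y_n)$. Comparing constant terms gives $\sum_i N_i=n$. So $q_n=N/n$ lies in $\Lambda^n$ for large $n$.

Since $\kappa$ is open, the points $q\in\Lambda\cap S$ with rational $\kappa(q)$ are dense in $\Lambda$. For such a point, $\kappa(q)-c$ lies in $Y_n$ for all multiples $n$ of some integer. The first assertion then approximates $q$ by rational points of $\Lambda$. ∎

The set $E_n$ splits according to the primes. Let $v_\ell(n)$ be the exponent of $\ell$ in $n$. Identify $(L\otimes\mathbb Q_\ell)/(\Gamma\otimes\mathbb Z_\ell)$ with the points of $T$ whose order is a power of $\ell$, and put
$$E(\ell,e)=\{y\in L\otimes\mathbb Q_\ell:\ \ell^e\exp(c+y)\in\mathcal M\otimes\mathbb Z_\ell\}\,/\,(\Gamma\otimes\mathbb Z_\ell).$$
For an integer $u$, let $\delta_u$ be the substitution $t\mapsto ut$. It preserves $O$, $\Gamma$ and every graded subspace.

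**Lemma 4:** *The sets $E(\ell,e)$ are finite, and*
$$E_n=\sum_\ell E(\ell,v_\ell(n)).\tag{2}$$

*(a) If $\ell\nmid b$, the condition defining $E(\ell,e)$ is $\ell^e\exp(y)\in O\otimes\mathbb Z_\ell$. In this case $E(\ell,e)$ contains $0$, is stable under every $\delta_u$, and equals $\{0\}$ for $e=0$.*

*(b) If $e\ge kr$ and $r\ge3v_\ell(b)$, then $E(\ell,e)$ contains every point of $T$ of order dividing $\ell^{\,r-3v_\ell(b)}$.*

*Proof.* Taking logarithms shows that the solutions $y$ are $\ell$-adically bounded, which gives finiteness. A rational vector belongs to $\mathcal M$ exactly when it belongs to $\mathcal M\otimes\mathbb Z_\ell$ for every $\ell$. Together with the primary decomposition of $L/\Gamma$, this gives (2).

If $\ell\nmid b$, then $\mathcal M\otimes\mathbb Z_\ell=O\otimes\mathbb Z_\ell$, and $\exp(c)$ is a unit of this ring. Both $\exp$ and $\log$ preserve integrality at $\ell$. This proves (a).

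For (b), let $\beta=v_\ell(b)$ and $y\in\ell^{3\beta-r}\Gamma\otimes\mathbb Z_\ell$. The coefficients of $c+y$ have valuation at least $2\beta-r$. Those of $\ell^e\exp(c+y)$ therefore have valuation at least $e+k(2\beta-r)-\beta\ge\beta$. Since $bO\subset\mathcal M$, we have $y\in E(\ell,e)$. ∎

The shape of $E(\ell,e)$ for large $\ell$ is governed by finitely many varieties that depend only on $A$ and $L$. For $1\le e\le k$, define
$$Z_e=\Big\{y=\sum_{i=1}^{ek}y^{(i)}z^{-i}:\ y^{(i)}\in L\otimes\overline{\mathbb Q},\ \ z^e\exp(y)\text{ has no negative powers of }z\Big\}.\tag{3}$$

The *strata* of $Z_e$ are the members of the smallest family that contains the irreducible components of $Z_e$ and the components of the intersection of any two members. The family is finite. Every irreducible closed subset of $Z_e$ lies in a unique smallest stratum. Let $K$ be a finite Galois extension of $\mathbb Q$ over which all strata of $Z_1,\dots,Z_k$ are defined. Its Galois group permutes the strata of each $Z_e$.

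For a stratum $U$, let $W(U)$ be the smallest graded rational subspace $W\subset L$ such that $W\otimes\overline{\mathbb Q}$ contains every coefficient $y^{(i)}$ of every $y\in U$. Conjugate strata have the same $W(U)$.

Call $\ell$ *good* if it does not divide $b$ and is unramified in $K$. For good $\ell$ and $e\ge1$, put
$$\mathcal W(\ell,e)=\{W(U):U\text{ is a stratum of }Z_{\min(e,k)}\text{ fixed by a Frobenius element at }\ell\}.$$
This family is nonempty, because the smallest stratum containing $0$ is fixed by the whole Galois group. For $e\ge k$ it contains $L$, by the same argument applied to the linear space $z^{-1}L\otimes\overline{\mathbb Q}\subset Z_k$.

Let $T_W$ be the subtorus of $T$ that is the image of $W_{\mathbb R}$. The next lemma is the main step.

**Lemma 5:** *For every $\varepsilon>0$ there is a $B$ such that, for all $\ell>B$ and all $e\ge1$, the set $E(\ell,e)$ is an $\varepsilon$-dense subset of $\bigcup_{W\in\mathcal W(\ell,e)}T_W$.*

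*Proof.* For $e\ge k$ the union is $T$, and Lemma 4(b) applies with $r=1$. So fix $e<k$.

The characters of $T$ are the linear forms on $L$ that take integer values on $\Gamma$. Each is a sum of homogeneous characters, one for each degree. For each of the finitely many spaces $W=W(U)$, choose a homogeneous basis $H_W$ of the characters vanishing on $W$.

Let $F$ be a valued field with valuation ring $\mathfrak o$ and a uniformizer $z$, in which $b$ is a unit of $\mathfrak o$. Call $y\in\Gamma\otimes F$ *allowed* if $z^e\exp(y)$ has all its coefficients in $\mathfrak o$. Fix a family $\mathcal W$ of spaces $W(U)$, a space $W\in\mathcal W$, and a finite set $H$ of homogeneous characters none of which vanishes identically on $W$. Consider the two statements:

(I) For every allowed $y$ there is a $W'\in\mathcal W$ such that $h(y)\in\mathfrak o$ for all $h\in H_{W'}$.

(II) Some allowed $y$ has $h(y)\in\mathfrak o$ for all $h\in H_W$, and $h(y)\notin\mathfrak o$ for all $h\in H$.

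Both are first-order sentences. We claim that they hold in $F=\mathbb F_\ell((z))$ for all large $\ell$ with $\mathcal W(\ell,e)=\mathcal W$.

In this field, the exponential of the regular part of $y$ is a unit of $O\otimes\mathfrak o$. Taking logarithms shows that an allowed $y$ has a pole of order at most $ek$. Thus $y$ is allowed exactly when its polar part is an $\mathbb F_\ell$-solution of the equations (3). Also, $h(y)\in\mathfrak o$ exactly when $h$ vanishes on every polar coefficient.

Reduce the strata modulo a prime of $K$ above $\ell$. For all but finitely many $\ell$, reduction preserves the following finite list of facts:

- the strata are distinct and geometrically irreducible, with given dimensions and degrees;
- $Z_e$, and each intersection of two strata, is a given union of strata;
- each form $y\mapsto h(y^{(i)})$, with $h$ in $H$ or some $H_{W'}$, does or does not vanish identically on each stratum.

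The Frobenius element acts on the reduced strata by the $\ell$th power map. An $\mathbb F_\ell$-point of $Z_e$ lies in a unique smallest stratum $U$, which must therefore be fixed. The characters in $H_{W(U)}$ vanish on its coefficients. This proves (I).

For (II), write $W=W(U)$ with $U$ fixed by Frobenius. The reduction of $U$ is a geometrically irreducible variety over $\mathbb F_\ell$. For each $h\in H$, the points whose coefficients are all annihilated by $h$ form a proper closed subset of bounded degree. By (C), for large $\ell$ some $\mathbb F_\ell$-point of $U$ avoids all these subsets. This proves (II).

There are only finitely many families $\mathcal W$. By (B), both statements therefore hold in $\mathbb Q_\ell$ for large $\ell$, with $\mathcal W=\mathcal W(\ell,e)$. By Lemma 4(a), statement (I) is the required inclusion.

It remains to prove density in $T_W$. By Weyl's criterion, there are finitely many nontrivial characters $\chi$ of $T_W$ such that any probability measure on $T_W$ with sufficiently small Fourier coefficients at these characters has $\varepsilon$-dense support. Extend each $\chi$ to a character $h_1+\dots+h_k$ of $T$, with $h_j$ homogeneous of degree $j$. Put into $H$ one component $h_j$ that does not vanish on $W$.

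Let $y\in E(\ell,e)\cap T_W$ be supplied by (II). The points $\delta_uy$ all lie in $E(\ell,e)\cap T_W$, and
$$\chi(\delta_uy)=\sum_{j=1}^k u^jh_j(y)\pmod 1 .$$
The least common denominator of the coefficients is a positive power of $\ell$. By (D), the corresponding Fourier coefficient of the orbit is $O(\ell^{-1/(2k)})$. Hence the orbit is $\varepsilon$-dense in $T_W$ for large $\ell$. ∎

We can now define the quantity that decides convergence. Let $s(n)$ be the largest integer whose $k$th power divides $n$. Call a set of distinct good primes $\ell_1,\dots,\ell_r$ dividing $n$ *spanning* if
$$W_1+\dots+W_r=L\quad\text{for some choice of }W_i\in\mathcal W(\ell_i,v_{\ell_i}(n)).$$
Let $\rho(n)$ be the largest among $s(n)$ and the numbers $\min_i\ell_i$, taken over all spanning sets.

**Theorem 1 (Convergence of the Posterior and the Empirical Distribution):** *Let $\Lambda$ be a cumulant report on a nondegenerate sample space, and let $\mathcal N$ be an infinite set of attainable sample sizes.*

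*(i) The principle holds along $\mathcal N$ if and only if $\rho(n)\to\infty$ along $\mathcal N$.*

*(ii) Suppose $\rho$ is bounded on $\mathcal N$. Then along a subsequence $\Lambda^n\to\Lambda'$, and there is a finite union $\mathcal A$ of proper rational affine subspaces of $c+L_{\mathbb R}$ such that*
$$\kappa(\Lambda')\subset\mathcal A,\qquad\Lambda'\cap S=\{q\in S:\kappa(q)\in\mathcal A\}.$$
*For every prior with compact support $\Omega\subset S$, the law of $(V^n,P)$ given $V^n\in\Lambda$ concentrates along this subsequence on the minimizers of $I$ on $\Lambda'\times\Omega$.*

*Proof.* Suppose first that $\rho(n)\to\infty$. Every summand in (2) is nonempty, since $n$ is attainable. If $s(n)$ is large, it has a large prime power divisor $\ell^r$. By Lemma 4(b), $E_n$ then contains a translate of the full $Q$-torsion subgroup of $T$ for some $Q\ge\ell^r/b^3$.

Otherwise $n$ has a spanning set of large primes. After discarding redundant primes, it has at most $\dim L$ members. The corresponding tori $T_{W_i}$ have sum $T$, so Lemma 5 and (2) show that $E_n$ is $(\varepsilon\dim L)$-dense, with $\varepsilon$ as small as we please.

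In both cases $E_n\to T$. By Lemma 3, $\Lambda^n\to\Lambda$, and by Lemma 2 the principle holds.

Now suppose $\rho\le B_0$ on $\mathcal N$. For each $\ell$ the exponent $v_\ell(n)$ is bounded. Pass to a subsequence on which each of these exponents is eventually constant, say equal to $e_\ell$.

For an integer $B$, let $\mathcal S_B(n)$ be the family of all sums $\sum W_\ell$, where $\ell$ runs over any set of good primes greater than $B$ dividing $n$ and $W_\ell\in\mathcal W(\ell,v_\ell(n))$. The empty sum is included. These are subfamilies of one finite family. By a diagonal argument we may assume that each $\mathcal S_B(n)$ is eventually equal to a family $\mathcal S_B$.

The families $\mathcal S_B$ decrease with $B$, so they equal one family $\mathcal S$ for all $B\ge B_1$. Take $B_1$ larger than $B_0$, than all primes that are not good, and than the threshold of Lemma 5 for $\varepsilon=1$. Then $L\notin\mathcal S$, since $\rho\le B_0$. Put
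$$E=\sum_{\ell\le B_1}E(\ell,e_\ell)+\bigcup_{W\in\mathcal S}T_W .$$
By (2) and Lemma 5, $E_n\subset E$ for large $n$.

Conversely, let $W\in\mathcal S$ and $B\ge B_1$. For large $n$, the space $W$ is a sum of at most $\dim L$ spaces attached to distinct primes greater than $B$ dividing $n$. Apply Lemma 5 at these primes, and use $0\in E(\ell,v_\ell(n))$ at all other primes greater than $B_1$. Since $B$ is arbitrary, $E_n\to E$.

The set $E$ is a finite union of translates of proper subtori by torsion points. Its preimage in $L_{\mathbb R}$, shifted by $c$, is a locally finite union of proper rational affine subspaces. Let $\mathcal A$ be the union of those that meet the compact set $\kappa(\Lambda)$. Pass to a further subsequence with $\Lambda^n\to\Lambda'$. Continuity gives $\kappa(\Lambda')\subset\mathcal A$, and Lemma 3 gives the description of $\Lambda'\cap S$. Lemma 1 completes the proof of (ii).

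Finally, $\mathcal A$ cannot contain the nonempty relatively open set $\kappa(\Lambda\cap S)$. So $\Lambda'\ne\Lambda$, and Lemma 2 gives the necessity in (i). ∎

Hence, when the principle fails, the Bayesian still minimizes relative entropy, but under additional linear constraints on the cumulants that are imposed by $n$.

The second major result concerns a typical sample size. Let $W_0$ be the sum of the spaces $W(U)$ over the components $U$ of $Z_1$. By Lemma 3, the attainable sample sizes have positive lower density.

**Theorem 2 (Zero-One Law for the Sample Size):** *If $W_0=L$, the principle holds along a set containing all attainable sample sizes except a set of natural density zero. If $W_0\ne L$, every set along which the principle holds has density zero.*

*Proof.* Suppose $W_0=L$, and let $r$ be the number of components of $Z_1$. If a good prime $\ell$ splits completely in $K$, then $\mathcal W(\ell,1)$ contains $W(U)$ for every component. So $\rho(n)>B$ whenever $r$ such primes greater than $B$ divide $n$ exactly once.

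The conditions $v_\ell(n)=1$ have densities $(\ell-1)/\ell^2$, and any finitely many of them are independent. By (E), the sum of these densities over split primes greater than $B$ diverges. Thus $\{n:\rho(n)\le B\}$ has density zero for each $B$. A diagonal argument gives a set of density one along which $\rho(n)\to\infty$.

Suppose $W_0\ne L$. Then $k\ge2$, and every spanning set contains a prime whose square divides $n$. Hence $\rho(n)>B$ implies $u^2\mid n$ for some integer $u>B$. For integer $B\ge1$ it follows that
$$\{n:\rho(n)>B\}\ \text{has upper density at most}\ \sum_{u>B}u^{-2}\le1/B.\tag{4}$$
Theorem 1 now gives both assertions. ∎

For the usual summaries, the varieties (3) can be computed directly.

**Corollary 1 (Central Moments):** *Let $\mathcal X$ consist of at least $k+1$ integers, where $k\ge2$. Let the report give rational values to the central moments of orders $2,\dots,k$. The principle holds along $\mathcal N$ if and only if the largest $k$th power dividing $n$ tends to infinity along $\mathcal N$.*

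*Proof.* The report fixes the cumulants of orders $2,\dots,k$, so $L=\mathbb Qt$. For $y=\eta(z)t$, the coefficient of $t^k$ in $z^e\exp(y)$ is $z^e\eta^k/k!$. Hence $Z_e=\{0\}$ for $e<k$, and $\rho(n)=s(n)$. ∎

**Corollary 2 (Covariances):** *Let $A=\{\alpha:|\alpha|\le2\}$, so that $s(n)^2$ is the largest square dividing $n$. Let the report consist of rational linear equations $\lambda_j(\Sigma)=c_j$ for the covariance matrix $\Sigma$, and put*
$$C=\{a\in\mathbb C^d:\lambda_j(aa^{\mathsf T})=0\text{ for all }j\}.$$

*(a) The first alternative of Theorem 2 occurs if and only if $C$ spans $\mathbb C^d$.*

*(b) Suppose the report gives the covariances $\Sigma_{ij}$ for the edges $ij$ of a simple graph on $\{1,\dots,d\}$ with chromatic number $r\ge2$. Let $\pi_r(n)$ be the $r$th largest distinct prime factor of $n$, or $1$ if there are fewer than $r$. The principle holds along $\mathcal N$ if and only if*
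$$\max\{s(n),\pi_r(n)\}\to\infty\quad\text{along }\mathcal N .$$

*(c) For every irreducible $f\in\mathbb Z[x]$ of degree $d\ge2$, there is a covariance report on $\{-2,\dots,2\}^d$ with the following property. All large $n$ are attainable, and the principle holds along an infinite set of attainable primes if and only if $f$ has a root modulo all but finitely many of them.*

*Proof.* Identify $\Sigma$ with $\frac12t^{\mathsf T}\Sigma t\in R_2$. Then $L_1=R_1$, and $L_2$ is the common kernel of the $\lambda_j$.

Write a point of $Z_1$ as $y_1+y_2$ according to degree. The condition (3) says that $zy_1$ and $z(y_2+y_1^2/2)$ have no poles. Therefore
$$y_1=\frac{a\cdot t}{z},\qquad y_2=-\frac{(a\cdot t)^2}{2z^2}+\frac vz,\qquad a\in C,\quad v\in L_2\otimes\overline{\mathbb Q}.$$
So $Z_1$ is the product of $C$ with a linear space, and its strata correspond to those of $C$. The space attached to a stratum $U$ of $C$ is $\langle U\rangle\oplus L_2$, where $\langle U\rangle$ is the smallest rational subspace whose complexification contains $U$. Since $C$ is defined over $\mathbb Q$, so is its linear span. This proves (a).

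In (b), $C$ is the union of the coordinate subspaces indexed by independent sets of the graph. All strata are subspaces of this kind and are defined over $\mathbb Q$. A set of good primes that divide $n$ exactly once is thus spanning if and only if that many independent sets cover the vertices, that is, if and only if it has at least $r$ members. A prime whose square divides $n$ is at most $s(n)$. The criterion now follows from Theorem 1.

For (c), let $\theta_1,\dots,\theta_d$ be the roots of $f$. The vectors $a_i=(1,\theta_i,\dots,\theta_i^{d-1})$ form a basis of $\mathbb C^d$. Let $u_1,\dots,u_d$ be the dual linear forms. The span of the quadratic forms $u_iu_j$, $i\ne j$, is stable under the Galois group, so it has a rational basis. Write this basis as $\lambda_j(aa^{\mathsf T})$, and take $c_j=\lambda_j(2\,\mathrm{Id})$.

The strata of $C$ are the origin and the lines $\mathbb Ca_i$. Irreducibility of $f$ gives $\langle\mathbb Ca_i\rangle=\mathbb Q^d$. For a large prime $n$, Frobenius fixes one of the lines exactly when $f$ has a root modulo $n$. Then $\rho(n)=n$, and otherwise $\rho(n)=1$.

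It remains to check attainability. The uniform distribution $q$ on $\{-2,\dots,2\}^d$ has mean zero and covariance matrix $2\,\mathrm{Id}$. The same moments up to order two belong to the integer weights that put $1$ at each unit vector and its negative, and $1-2d$ at the origin. So $M(q)\in\mathcal M$, and $\kappa(q)-c\in Y_n$ for every $n$. By Lemma 3, all large $n$ are attainable. ∎

The last paragraph applies to every covariance report on $\{-2,\dots,2\}^d$ that is satisfied by $2\,\mathrm{Id}$. The following examples on this space are therefore attainable for all large $n$.

- Report that the coordinates joined by the edges of a graph are uncorrelated. Along products of $r$ distinct primes, all tending to infinity, the principle holds exactly when the graph can be colored with $r$ colors.
- For $d=2$, report that the two variances sum to 4. This is (c) with $f=x^2+1$. The principle holds along the primes congruent to 1 modulo 4, and fails along those congruent to 3.
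- For $d=2$, the report of equal variances obeys the principle for almost all $n$, and so does the report of zero covariance. Their conjunction has $C=\{0\}$ and obeys it for almost no $n$.

The final result turns to the situation described in the introduction of [1], in which the number of trials is not known.

**Theorem 3 (Convergence with an Unknown Number of Trials):** *Let $\Lambda$ be a cumulant report. Let the number of trials $\tau$ be uniform on $\{n,\dots,n+w_n\}$ and independent of $P$ and the outcomes. If $w_n\to\infty$, then for every regular prior the law of $(V^\tau,P)$ given $V^\tau\in\Lambda$ converges to the point mass at $(\nu^*,p^*)$. If $W_0\ne L$ and $w_n$ is constant, this conclusion fails for some regular prior.*

*Proof.* Put $I^*=I(\nu^*,p^*)$, and let $\mathcal V$ be an open neighborhood of $(\nu^*,p^*)$. Choose $\eta>0$ with $I\ge I^*+3\eta$ on $(\Lambda\times\Omega)\setminus\mathcal V$. By Lemma 3 there is a rational $q\in\Lambda$ with $I(q,p)\le I^*+\eta$ on a set of positive prior probability. Let $D$ be its denominator.

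For large $n$, the window contains a multiple of $D$ no larger than $n+D$. By (A), the conditional probability of the complement of $\mathcal V$ is at most a constant times
$$\frac{\sum_{j\ge n}(j+1)^{m+1}e^{-j(I^*+3\eta)}}{(n+D+1)^{-m-1}e^{-(n+D)(I^*+\eta)}},$$
which tends to zero.

Now let $W_0\ne L$ and $w_n=w$. All multiples of $D$ are attainable, with $D$ the denominator of any rational point of $\Lambda$. Choose $B>D(w+1)$. By (4), infinitely many multiples $n$ of $D$ satisfy $\rho(n+j)\le B$ for all $0\le j\le w$.

Apply Theorem 1(ii) to each shift $j$ that is attainable infinitely often, passing to subsequences in turn. We obtain a subsequence along which $\bigcup_{j\le w}\Lambda^{n+j}$ converges to a set $\Lambda'$ whose cumulants lie in finitely many proper affine subspaces of $c+L_{\mathbb R}$. Thus $\Lambda'\ne\Lambda$. A bounded shift of $n$ changes the bounds in (A) only by bounded factors. The proofs of Lemmas 1 and 2 therefore apply to these unions, and they give the required prior. ∎

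## 5. Conclusions

The agreement found in [1] between Bayesian inference and relative entropy minimization does not extend unconditionally to exact nonlinear summaries of integer data. A known sample size combines with the report to impose further constraints, and these need not weaken as the sample grows. For cumulant reports, Theorem 1 says when they disappear and what form they take when they persist. For an exact variance they persist along every set of sample sizes of positive density.

A decision maker who is sufficiently unsure of the number of trials is in a different position. Every rational point of $\Lambda$ is then available at some sample size in the window, and Theorem 3 restores the minimum relative entropy solution. Uncertainty about $n$, which appears in [1] as a complication, is here a sufficient condition for the principle to hold.

Exactness of the report is essential, since a fixed positive tolerance produces a closed body again. We have not treated tolerances that shrink with $n$, rates of convergence, or equations that mix cumulants of different orders or involve them nonlinearly, such as a prescribed coefficient of variation.
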